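\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{babel}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\bits}{\{0,1\}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\val}{\operatorname{val}}

\begin{document}

\title{Linear Space Is Not in Non-Uniform Linear Time\\ on Multitape Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Diagonalizing against $f$ bits of advice by exhaustive search takes time
exponential in $f$. Hierarchy theorems proved in this way leave open whether
every language of $E=DTIME(2^{O(n)})$ can be decided in linear time with linear
advice. We rule this out for multitape Turing machines. Our starting point is
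the recent subexponential contraction of tensor networks, which we prove in the
form we need. The results are unconditional:
\begin{enumerate}
\item For every $\gamma<1/8$, some language decidable in space $o(n)$ cannot be
decided in multitape time $O(n\log^{\gamma}n)$, whatever the advice. At every
large length, even a probabilistic machine of this kind is right on a random
input with probability at most $1/2+2^{-n/2+o(n)}$. For $\gamma<1/4$ the same
holds for a language decidable in time $2^{o(n)}$.
\item Some language decidable in time $2^{n(\log n)^{1/2+o(1)}}$ has no boolean
circuits of linear size.
\item For every $\varepsilon>0$, no dense property of truth tables decidable in
deterministic linear multitape time, with any advice, is useful against space
$o(2^{n})$ with $\varepsilon2^{n}$ bits of advice.
\end{enumerate}
\end{abstract}

\section{Introduction}

A machine with $f$ bits of advice computes at most $2^{f}$ boolean functions on
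inputs of length $n$. Equivalently, few truth tables have a short program that
gives each of their bits on request, in the sense of \citet{Loveland1969}. So
hard functions exist. To obtain a lower bound for a uniform class one has to
find such a function, and the standard method is to run all the programs.

\citet{Hugel2010} used this correspondence to derive hierarchies among advice
complexity classes, and the non-existence of natural proofs between some of
them. His simulations are exhaustive searches, and he remarks that it would be
surprising if they could be improved. He also recalls that a simple
diagonalization is the only separation used in the theorem $DLIN\neq NLIN$ of
\citet{Paul1983}. This raises the question whether diagonalization can separate
anything comparable from \emph{non-uniform} linear time.

The difficulty is that a linear-time machine may read $cn$ bits of advice for an
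arbitrary constant $c$. Exhaustive search then needs space $cn$ and time about
$2^{cn}$, so it gives no single language of $DSPACE(n)$, or even of $E$, that
defeats every $c$. The space-efficient simulations of \citet{HPV1977} and
\citet{Williams2025} make each run cheaper, but they do not reduce the number of
advice words. \citet{Vyas2023} lower the cost $2^{f}$ to roughly $2^{f-n}$, and
show that this is nearly optimal relative to an oracle. Relative to the oracle
of \citet{Wilson1985}, all of $E$ has circuits of linear size.

In October 2026, preprints of OpenAI and of Anthropic gave subexponential
algorithms for contracting tensor networks. \citet{Strassle2026} deduced that
nondeterministic time $t$ is in deterministic time $2^{O(t/\sqrt{\log t})}$.
Cruz, working from an exposition by Kintali, obtained a simulation in space
$t(\log\log t)^{2}/\sqrt{\log t}$, and \citet{BenDaniel2026} removed the
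$\log\log$ factors. We rely on the last paper for this history and for the
original references. The method of \citet{Williams2013} and \citet{JMV2015}
turns such algorithms into non-uniform lower bounds, but for the larger class
$E^{NP}$. For linear space, \citet[Corollary 5]{BenDaniel2026} proves lower
bounds against time $o(n\sqrt{\log n})$ with limited advice. In the worst case
he handles $cn$ bits, with a language that depends on $c$. On average he handles
$\log^{2}n$ bits, with correlation $O(\log n/\sqrt{n})$.

Here we remove every restriction on the advice, for a smaller but still
superlinear time bound:
\begin{enumerate}
\item A single language decidable in space $o(n)$ is hard for all multitape
machines running in time $O(n\log^{\gamma}n)$ with any advice, where
$\gamma<1/8$. The correlation is $2^{-n/2+o(n)}$, which is optimal. For a
language decidable in time $2^{o(n)}$ we can take any $\gamma<1/4$
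(Theorem~\ref{thm:main}).
\item A function requiring circuits of superlinear size can be computed in time
$2^{n(\log n)^{1/2+o(1)}}$, whereas there are $2^{\Omega(n\log n)}$ circuits to
defeat (Theorem~\ref{thm:circuits}).
\item For dense linear-time properties, natural proofs fail even against a class
having less advice than the property and too little space for exhaustive search
(Theorem~\ref{thm:natural}).
\end{enumerate}
To our knowledge, no superlinear lower bound against multitape machines with
unrestricted advice was known for a language of $E$.

Hardness is a statement with alternating quantifiers: for every advice there is
an input on which the machine errs. Contraction evaluates only a sum. We
therefore draw a candidate function from a family with limited independence, and
add up a power of its correlation with the machine over all advice words. This
sum is the value of networks of nearly linear size, and when it is small the
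candidate is hard for every advice. Conditional expectations then select a
candidate. Its description is longer than the advice, so in space $o(n)$ it
cannot be stored. We recompute its bits by a nested use of the method of
\citet{Cook2024}.

This last step needs contraction by formulas of small depth, and we prove that
form in Lemma~\ref{lem:contraction}. The contraction phenomenon and its
quantitative bound are due to the authors named above. Our proofs do not assume
any statement from their preprints.

\section{Connection between Networks and Advice Classes}

\subsection{Framework}

\paragraph{Machines with Advice.}

A machine has finitely many one-dimensional tapes. One holds the input $x$, and
another holds an advice word depending only on $n=|x|$. The heads start on the
first symbols. A probabilistic machine tosses one fair coin at each step. As
suggested at the end of \citet{Hugel2010}, resources are measured in terms of
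$n$ alone. Time is worst-case time. Space is work space, the input and the
advice being read-only. We write $DTIME(t)/\infty$ for the languages decidable
in time $O(t(n))$ with advice of any length.

\paragraph{Loveland Sets.}

Fix a universal machine $U$ with constant-factor overhead in space. A word $x$
of length $n$ is in $KD[f,s\,|\,n]$ if there is a program $p$ of length at most
$f$ such that $U(p,i,n)$ outputs $x[i]$ in work space $s$, for every position
$i$. The characteristic word $L_{n}$ of a language $L$ is its truth table on
$\bits^{n}$.

\paragraph{Parameters.}

Logarithms are in base $2$ and $n$ is large. We set
\[
\ell=\lceil\log\log n\rceil,\quad g=2^{\ell},\quad
d=\left\lfloor \frac{\log n}{10\ell}\right\rfloor ,\quad K=g^{d},\quad
\kappa=\frac{\ell^{2}}{\lfloor\sqrt{\log n}\rfloor}\enskip.
\]
Thus $n^{1/10}/g\leq K\leq n^{1/10}$. The \emph{blocks} of a word are $K$
consecutive pieces whose lengths differ by at most one. The size parameters
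$t,S,f,T,q,m,P$ used below are at most $n(\log n)^{O(1)}$, and are computable
from $n$ in polylogarithmic space. An indexed family of objects is
\emph{explicit} if each bit of each object can be computed in space
$O(n^{0.95})$, given $n$ and read-only access to the indices.

\paragraph{Networks.}

A \emph{network of arity $P$} is a list of $K$ \emph{factors}. Each factor is an
integer-valued function of at most $P$ boolean variables, and factors may share
variables. The \emph{value} of the network is the sum of the product of the
factors, over all assignments to the variables that occur. We may declare some
variables \emph{free}. These are not summed, and the value is a function of
them. A network is explicit if the variable lists and the entries of its factors
are explicit.

\paragraph{Width of a Family.}

Consider functions $F_{w}:\bits^{n}\to[-1,1]$, indexed by $w\in\bits^{f}$. This
family has \emph{width $T$} if there is $C>0$, independent of $w$ and $x$, such
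that
\[
C\cdot F_{w}(x)=\sum_{\pi}\val(\mathcal{N}_{\pi})(w,x)\enskip.
\]
Here $\pi$ ranges over the words of some fixed length at most $\sqrt{n}$, and
the $\mathcal{N}_{\pi}$ are explicit networks with free variables $w,x$ and
entries in $\{-1,0,1\}$. The $v$-th factor may depend on the $v$-th block of $w$
and on at most $T/K$ other variables, free or not.

\paragraph{Expressions.}

Let $\kappa n\leq\sigma\leq n^{2}$. A \emph{$\sigma$-expression} in boolean
unknowns $y_{1},\dots,y_{m}$ is a tree of constant depth. Its inner nodes are
sums indexed by words of length $O(\sigma)$, or products of $n^{O(1)}$ terms.
Its leaves are explicit, and each is a literal ($y_{j}$ or $1-y_{j}$) or an
integer of $n^{O(1)}$ bits. Unwanted indices of a sum can be given the
coefficient $0$.

Every intermediate value has $n^{O(1)}$ bits. Carry-save addition computes each
sum in boolean depth $O(\sigma)$, and a binary tree of multiplications computes
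each product in depth $O(\log^{2}n)$. These standard circuits can be generated
in space logarithmic in their size. So whether a $\sigma$-expression is positive
is decided by a \emph{$\sigma$-formula}. By this we mean a formula over binary
AND and NOT, of depth $O(\sigma)$, in which the node at the end of a given path
can be found in space $O(\sigma)$.

\subsection{Connection Lemma}

The first part of the following lemma uses the division of a computation into
epochs, as in \citet{HPV1977}. Machines are described by their transition
tables, and circuits have fan-in two.

\begin{lem}
\label{lem:connection}Let $t,S\geq n$.
\begin{enumerate}
\item There is a family with $f=O(t)$ and width $O(\ell^{2}t)$ that contains the
function $x\mapsto1-2\Pr[M\text{ accepts }x]$, for every probabilistic machine
$M$ described in $\ell$ bits and every advice with which $M$ halts within $t$
steps on $\bits^{n}$.
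\item There is a family with $f=O(S\log n)$ and width $O(S)$ that contains
$(-1)^{A(x)}$ for every circuit $A$ with $n$ inputs and at most $S$ gates.
\end{enumerate}
\end{lem}

\begin{proof}
In both cases a factor checks a fraction $1/K$ of the computation.
\begin{enumerate}
\item The word $w$ gives the machine and the first $t+1$ cells of the advice
tape. An invalid description stands for a machine that rejects at once, and
invalid or missing symbols are blanks. We may assume that there are exactly
$\ell$ tapes and that symbols are coded in $\ell$ bits. Let
$p=\lceil t/K\rceil$. Run the machine for $K$ epochs of $p$ steps, a halted
machine staying still. Let $F_{w}(x)$ be $1$ minus twice the probability of
ending in an accepting state.

Cut the tapes into segments of $p$ cells. The word $\pi$ lists the state and the
head positions at the boundaries of the epochs, which takes $O(K\ell\log n)$
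bits. During epoch $v$ each head stays within three consecutive segments
determined by $\pi$. The summed variables of epoch $v$ are its $p$ coins and the
final contents of these $3\ell$ segments. The contents of such a segment at the
start of the epoch are given by the variables of the last earlier epoch that
lists it. If there is no such epoch, they are given by $x$ or $w$, or are blank.

Factor $v$ reads these variables and the description of the machine. It
simulates the epoch and checks the final contents and both boundaries. The first
factor also checks the initial state and positions. A factor is $0$ if a check
fails and $1$ otherwise, except that the last one takes the sign $-1$ on
acceptance. Each factor has $O(\ell^{2}p)$ variables and is explicit. By
induction on the epochs, each sequence of coins is compatible with exactly one
$\pi$ and one assignment. So the required identity holds with $C=2^{Kp}$.

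\item Insert identity gates to make the fan-out at most two. Pad the circuit to
$Kp=O(S)$ nodes in topological order, with the inputs first and the output last.
Cut this list into $K$ groups of $p$ nodes. At most $2p$ wires enter each group
and at most $2p$ leave it.

Block $v$ of $w$ gives the number of wires from each earlier group and to each
later group. It also gives a circuit of size $O(p)$ computing the outgoing wires
(or the output, for the last group) from the incoming wires and from the bits of
$x$ in the group. This takes $O(p\log n)$ bits.

The word $\pi$ lists the numbers of wires between all pairs of groups, and these
wires are the summed variables. If $\pi$ violates the bound $2p$, we take the
zero network. Otherwise factor $v$ checks that block $v$ is well formed, that it
agrees with $\pi$, and that the outgoing wires are correct. The last factor
carries the sign of the output. Wires only go forward, so for each $w$ and $x$
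at most one $\pi$ and one assignment contribute. Hence the sum lies in
$\{-1,0,1\}$, and we take $C=1$.\qedhere
\end{enumerate}
\end{proof}

\subsection{Contraction Lemma}

The next proof interpolates parity on the middle layers of the cube, a device
used for matrix rigidity by \citet{Alman2017}.

\begin{lem}
\label{lem:contraction}Let $KP\geq n$ and $\sigma=\lceil\kappa KP\rceil$.
Consider networks of arity $P$ without free variables, whose variable lists are
explicit and whose entries are $\sigma$-expressions. There is a positive integer
$D$, depending only on $n$ and $P$, such that $D$ times the value is a
$\sigma$-expression.
\end{lem}

\begin{proof}
Identify the factors with the points of the group $V=(\F_{2}^{\ell})^{d}$.

\emph{Regular wiring.} Give each factor private copies of its variables, and
link successive copies of each variable by an equality. Each point is the source
of at most $P$ equalities and the target of at most $P$. Route the equalities
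from $u$ to $v$ through relays, using the $K$ points in turn. An ordered pair of
points then carries at most $P/K+K$ first hops and as many second hops.

So $\lambda=2\lceil P/K\rceil+2K$ one-bit wires per ordered pair suffice, loops
included. Unused wires are forced to $0$. Since $P\geq K^{2}$, the number of
wires is $N=K^{2}\lambda=O(KP)$. The value of the network is
\begin{equation}
\sum_{\alpha,\beta\in\bits^{N}}[\alpha=\beta]
\prod_{v\in V}W_{v}(\alpha,\beta)\enskip,\label{eq:wires}
\end{equation}
where $\alpha$ and $\beta$ give the bits at the tails and at the heads of the
wires. The function $W_{v}$ is the sum, over the private copies at $v$, of the
original factor times the local consistency checks. It is a $\sigma$-expression,
and it depends only on the $2N/K$ wire ends at $v$.

For $u,z\in V$ and $j\leq\lambda$, introduce indeterminates $X_{u,z,j}$ and
$Y_{u,z,j}$, both \emph{located} at $u$. The $j$-th wire from $u$ to $u+z$ has
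tail $X_{u,z,j}$ and head $Y_{u+z,z,j}$. Put
\[
B=\sum_{u,z,j}X_{u,z,j}\,Y_{u+z,z,j}\enskip.
\]
Then $[\alpha=\beta]$ is the coefficient of the multilinear monomial
$X^{\alpha}Y^{\beta}$ in $\sum_{e\leq N}B^{e}/e!$.

\emph{Splitting $B$.} Let $k=\lceil\sqrt{d\ell}\rceil$. For
$J\subseteq\{1,\dots,d\}$, let $z_{J}$ agree with $z$ on the coordinates in $J$
and be zero elsewhere. Fix $z$, and let $d'$ be its number of non-zero
coordinates. For a character $\chi:V\to\{\pm1\}$, let $\nu$ be the number of $i$
such that $\xi_{i}=\chi(z_{\{i\}})$ equals $-1$. Then $\chi(z)=(-1)^{\nu}$. For
a uniform $\chi$, the law of $\nu$ is binomial with parameters $d'$ and $1/2$.

Let $p_{z}$ be the polynomial of degree at most $2k$ that equals $(-1)^{\nu}$ at
the integers $\nu$ with $|\nu-\lfloor d'/2\rfloor|\leq k$. Being integral at
$2k+1$ consecutive integers, it is integral at all integers. Substitute
$\nu=\sum_{i}(1-\xi_{i})/2$ and use $\xi_{i}^{2}=1$. This gives
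\[
\chi(z)=\sum_{|J|\leq2k}c_{z,J}\,\chi(z_{J})+\mu_{\chi,z}\enskip,
\]
where $\mu_{\chi,z}=(-1)^{\nu}-p_{z}(\nu)$ is an integer. The $c_{z,J}$ are
Fourier coefficients of an integer function on $\{\pm1\}^{d}$, so the $Kc_{z,J}$
are integers. By Hoeffding's inequality, $\mu_{\chi,z}\neq0$ for at most a
fraction $2\exp(-2k^{2}/d)\leq g^{-2}$ of the characters.

For $h=(\chi,z,j)$ put $\widehat{X}_{h}=\sum_{u}\chi(u)X_{u,z,j}$, define
$\widehat{Y}_{h}$ likewise, and write $\mu_{h}=\mu_{\chi,z}$. By orthogonality
of characters, for fixed $z,j$ and every $z'\in V$,
\[
K\sum_{u}X_{u,z,j}Y_{u+z',z,j}
=\sum_{\chi}\chi(z')\widehat{X}_{\chi,z,j}\widehat{Y}_{\chi,z,j}\enskip.
\]
Applying this to $z'=z$ and to each $z'=z_{J}$, we get
\[
KB=\sum_{|J|\leq2k}B_{J}+\sum_{h\in H}\mu_{h}\widehat{X}_{h}\widehat{Y}_{h},
\qquad B_{J}=\sum_{u,z,j}Kc_{z,J}\,X_{u,z,j}Y_{u+z_{J},z,j}\enskip,
\]
where $H=\{h:\mu_{h}\neq0\}$ has at most $N/g^{2}$ elements.

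\emph{Choosing a direction.} Let $D=N!\,K^{N}$. By the multinomial theorem,
$D\sum_{e\leq N}B^{e}/e!$ is the sum of the terms
\begin{equation}
\frac{N!\,K^{N-e}}{\prod_{J}e_{J}!\prod_{h}e_{h}!}\;
\prod_{J}B_{J}^{e_{J}}
\prod_{h\in H}\bigl(\mu_{h}\widehat{X}_{h}\widehat{Y}_{h}\bigr)^{e_{h}}
\label{eq:term}
\end{equation}
over all lists of exponents with total $e\leq N$. The leading fraction is an
integer. Each $J$ has at most $2k$ elements, so for each term there is a
coordinate $i$ with $\sum_{J\ni i}e_{J}\leq2kN/d$. Take the first such $i$, and
cut $V$ into the $g$ \emph{slices} $V_{a}=\{u:u_{i}=a\}$. Expand the term
further as follows.
\begin{itemize}
\item If $i\notin J$, every monomial of $B_{J}$ is located in one slice. Write
$B_{J}$ as a sum of $g$ forms, one per slice, and expand its power by the
multinomial theorem.
\item Do the same with each $\widehat{X}_{h}$ and each $\widehat{Y}_{h}$.
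\item Expand $\prod_{J\ni i}B_{J}^{e_{J}}$, which is homogeneous of degree at
most $4kN/d$, into monomials. Discard those that are not multilinear, since they
cannot contribute to any $X^{\alpha}Y^{\beta}$.
\end{itemize}
Let $\tau$ record all these choices, including the term (\ref{eq:term}). The
resulting piece has the form $c_{\tau}\prod_{a}\Pi_{\tau,a}$. Here $c_{\tau}$ is
an integer, and $\Pi_{\tau,a}$ is a product of at most $2N$ linear and bilinear
forms located in $V_{a}$. Write $\alpha_{a},\beta_{a}$ for the bits at the wire
ends in $V_{a}$. Then $D$ times (\ref{eq:wires}) equals
\begin{equation}
\sum_{\tau}c_{\tau}\prod_{a}\ \sum_{\alpha_{a},\beta_{a}}
\operatorname{coef}\bigl(X^{\alpha_{a}}Y^{\beta_{a}},\Pi_{\tau,a}\bigr)
\prod_{v\in V_{a}}W_{v}(\alpha_{a},\beta_{a})\enskip.\label{eq:final}
\end{equation}

\emph{Sizes.} It remains to see that (\ref{eq:final}) is a $\sigma$-expression.
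The inner sums are over $2N/g=O(\sigma)$ bits. With self-delimiting codes, a
list of at most $M$ non-negative integers of sum at most $2N$ takes
$O(M\log(2+N/M))$ bits. So the parts of $\tau$ have the following lengths.
\begin{itemize}
\item The exponents attached to the sets $J$ take $O(g2^{d}\log n)=n^{o(1)}$
bits.
\item There are $2g|H|\leq2N/g$ exponents attached to $H$. They take
$O(N\ell/g)$ bits.
\item The multilinear monomial is given by the gaps between its variables. This
takes $O(N\ell k/d)=O(\kappa N)$ bits.
\end{itemize}
Thus $\tau$ has length $O(\sigma)$, and it can be decoded with counters.

Two kinds of coefficients are still needed: those displayed in (\ref{eq:final}),
and the coefficient of the chosen monomial, which is a factor of $c_{\tau}$. Let
$\Pi$ be homogeneous of degree $e$, and let $I$ be a set of variables. The
coefficient of their product in $\Pi$ is zero if $|I|\neq e$. Otherwise, by
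inclusion-exclusion, it is
$\sum_{I'\subseteq I}(-1)^{e-|I'|}\Pi(\boldsymbol{1}_{I'})$. In both cases
$|I|=O(\sigma)$, so this is an allowed sum. All remaining constants are obtained
by products and exact quotients of $n^{O(1)}$ small integers. Their bits are
computable in polylogarithmic space, so they are explicit.
\end{proof}

\subsection{Search Lemma}

We first show how to compute a word defined bit by bit without storing it. The
basic step, summing a polynomial over rescaled contents of registers that are
already in use, is that of \citet{Cook2024}.

\begin{lem}
\label{lem:chain}Let $y_{j}=\varphi_{j}(y_{1},\dots,y_{j-1})$ for
$1\leq j\leq m$, where the $\varphi_{j}$ are $\sigma$-formulas, uniformly in
$j$. Then each $y_{j}$ can be computed in space
$O(\sigma+m^{2/3}\sigma^{1/3})$.
\end{lem}

\begin{proof}
Let $r=\lceil(m/\sigma)^{1/3}\rceil$, and pad $y$ with zeros to length
$r^{3}\sigma$. Divide it into $r$ \emph{pages}, each page into $r$ \emph{lines},
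and each line into $r$ \emph{digits} of $\sigma$ bits. Suppose the formulas have
depth at most $A\sigma$, with $A$ an integer constant. Let $\F$ be the field
with $2^{(A+2)\sigma}$ elements, which can be constructed in space $O(\sigma)$.
We regard digits as elements of $\F$.

By Lagrange interpolation, each bit of a digit is a polynomial of degree less
than $2^{\sigma}$ in that digit. This polynomial can be evaluated anywhere on
$\F$ in space $O(\sigma)$. Replacing AND by multiplication and NOT by addition
of $1$ turns $\varphi_{j}$ into a polynomial $\widehat{\varphi}_{j}$. For line
$a$ of page $p$, define
\[
Q_{p,a}=\sum_{z\in\bits^{r\sigma}}z\cdot
\prod_{j}\bigl(1+z_{j}+\widehat{\varphi}_{j}\bigr)\enskip.
\]
Here $z$ is also viewed as a vector of $r$ digits, and $j$ runs over the
positions of the line. In $\widehat{\varphi}_{j}$, bits of the current line are
taken from $z$, and bits of earlier pages are replaced by their true values. The
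digits of the earlier lines of page $p$ are the indeterminates.

At the true values of these digits, the product is $1$ if $z$ is the true line
and $0$ otherwise. So $Q_{p,a}$ then evaluates to that line. Its degree is less
than $r\sigma2^{(A+1)\sigma}<|\F|-1$. Hence for all vectors $R,Z$,
\begin{equation}
\sum_{\omega\in\F^{*}}Q_{p,a}(\omega R+Z)=Q_{p,a}(Z)\enskip,\label{eq:mask}
\end{equation}
because $\sum_{\omega}\omega^{e}$ is $1$ for $e=0$ and $0$ for $0<e<|\F|-1$.

By \citet{BenOr1992}, an arithmetic formula with binary gates can be evaluated
with three field registers, by a recursion on the formula that keeps $O(1)$ bits
per level. So $Q_{p,a}$ can be evaluated in space $O(r\sigma)$, given access to
its arguments and to the bits of earlier pages.

Allocate registers $R_{1},\dots,R_{r}\in\F^{r}$, shared by all pages. We define
two procedures, which must work for any contents of these registers.
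$\mathrm{Add}(p,a)$ adds line $a$ of page $p$ to $R_{a}$ and has no other net
effect. $\mathrm{Read}$ returns a requested bit of $y$ and has no net effect on
the registers.

To read a bit of line $a$ of page $p$, save the relevant coordinate of $R_{a}$
and call $\mathrm{Add}(p,a)$. The change in this coordinate is the required
digit. A second call to $\mathrm{Add}(p,a)$ restores $R_{a}$, since the
characteristic is two.

$\mathrm{Add}(p,a)$ does the following for each $\omega\in\F^{*}$:
\begin{enumerate}
\item multiply $R_{1},\dots,R_{a-1}$ by $\omega$, and call $\mathrm{Add}(p,b)$
for each $b<a$;
\item add $Q_{p,a}(R_{1},\dots,R_{a-1})$ to $R_{a}$, using $\mathrm{Read}$ for
the bits of earlier pages;
\item call $\mathrm{Add}(p,b)$ again for each $b<a$, and divide
$R_{1},\dots,R_{a-1}$ by $\omega$.
\end{enumerate}
Correctness follows from (\ref{eq:mask}) by lexicographic induction on $(p,a)$.

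The registers take $O(r^{2}\sigma)$ bits. The pairs $(p,a)$ decrease along the
call stack, so there are $O(r^{2})$ procedure frames, each of $O(\sigma)$ bits.
An evaluation of some $Q_{p,a}$ is suspended only when the recursion moves to an
earlier page. So at most $r$ evaluations are active, each using $O(r\sigma)$
bits. The total is $O(r^{2}\sigma)$, as claimed.
\end{proof}

Together with the method of conditional expectations, the last two lemmas give
our substitute for exhaustive search.

\begin{lem}
\label{lem:search}Let $KP\geq\max(m,n)$ and $\sigma=\lceil\kappa KP\rceil$. Let
$\Psi:\bits^{m}\to\mathbb{R}$ be a positive multiple of
$\sum_{\pi}a_{\pi}\val(\mathcal{N}_{\pi})(s)$. Assume that $\pi$ ranges over
words of length $O(\sigma)$, that the $a_{\pi}$ are explicit integers of
$n^{O(1)}$ bits, and that the $\mathcal{N}_{\pi}$ are explicit networks of arity
$P$ with free variables $s$ and entries in $\{-1,0,1\}$.

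Then there is a word $y$ with $\Psi(y)\leq\Ex_{s}\Psi(s)$ whose bits can be
computed from $n$ in time $2^{O(\sigma)}$. They can also be computed in space
$O(\sigma+m^{2/3}\sigma^{1/3})$.
\end{lem}

\begin{proof}
For a prefix $z$, let $\Phi(z)$ be the sum of $\Psi$ over the extensions of $z$.
Set $y_{j}=1$ if and only if
\begin{equation}
\Phi(y_{1}\dots y_{j-1}0)-\Phi(y_{1}\dots y_{j-1}1)>0\enskip.\label{eq:choice}
\end{equation}
The average of $\Psi$ over the extensions never increases, so
$\Psi(y)\leq\Ex_{s}\Psi(s)$.

To express $\Phi(y_{1}\dots y_{j-1}b)$, turn $s$ into summed variables and add
the $v$-th block of $s$ to the variables of factor $v$. Multiply this factor by
those indicators $[s_{i}=y_{i}]$ for $i<j$, and $[s_{j}=b]$, that concern its
block. The arity is now at most $2P$, and each entry is a constant times a
product of literals.

By Lemma~\ref{lem:contraction}, a positive multiple of the left side of
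(\ref{eq:choice}) is a $\sigma$-expression in $y_{1},\dots,y_{j-1}$. So $y_{j}$
is given by a $\sigma$-formula. Evaluating these formulas in turn and storing
the results gives the time bound. Lemma~\ref{lem:chain} gives the space bound.
\end{proof}

\section{Transfer to Advice Classes}

We apply the Search Lemma to two choices of $\Psi$. The first produces hard
functions, and hence non-inclusions. The second produces simple words in every
dense set accepted by a fast machine, and hence the non-existence of natural
proofs.

\subsection{Hard Functions and Non-Inclusions}

\subsubsection{Families of Small Width.}

\begin{prop}
\label{prop:hard}Let $(F_{w})_{w\in\bits^{f}}$ have width $T\geq n$, let
$q\leq(\log n)^{O(1)}$ be a positive even integer, and put
$\sigma=\lceil\kappa(qT+f)\rceil$. There is a function $G:\bits^{n}\to\bits$
such that for every $w$,
\[
\Bigl|\Ex_{x}\,(-1)^{G(x)}F_{w}(x)\Bigr|\leq2^{f/q}\,q^{K/2}\,2^{-n/2}\enskip.
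\]
Uniformly in $n$, it can be computed in time $2^{O(\sigma)}$. It can also be
computed in space $O(\sigma+(qn)^{2/3}\sigma^{1/3})$.
\end{prop}

\begin{proof}
Let the $v$-th block $x_{v}$ of $x$ have length $n_{v}$, and view it as an
element of $\F_{2^{n_{v}}}$. A word $s$ of length $m=qn$ gives, for each $v$, a
polynomial $s_{v}$ of degree less than $q$ over this field. Let $G_{s}(x)$ be
the exclusive or of the first bits of the $K$ values $s_{v}(x_{v})$. Define
\[
\Psi(s)=\sum_{w}\Bigl(\Ex_{x}\,(-1)^{G_{s}(x)}F_{w}(x)\Bigr)^{q}\enskip.
\]

We first bound the average of $\Psi$. Expand the power using independent inputs
$x^{1},\dots,x^{q}$. For a random $s$ the polynomials are independent, and the
values of each at up to $q$ distinct points are independent and uniform. So
$\Ex_{s}\prod_{i}(-1)^{G_{s}(x^{i})}$ vanishes unless, for every $v$, the blocks
$x_{v}^{1},\dots,x_{v}^{q}$ can be matched in equal pairs. There are at most
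$q^{q/2}$ matchings, and each holds with probability $2^{-n_{v}q/2}$. As
$|F_{w}|\leq1$, we obtain
\[
\Ex_{s}\Psi(s)\leq2^{f}\,q^{qK/2}\,2^{-qn/2}\enskip.
\]

The same expansion writes a positive multiple of $\Psi$ as a sum of values of
networks, indexed by tuples $(\pi_{1},\dots,\pi_{q})$ of length at most
$q\sqrt{n}=O(\sigma)$. The networks
$\mathcal{N}_{\pi_{1}},\dots,\mathcal{N}_{\pi_{q}}$ share $w$, and each has its
own input $x^{i}$ and its own summed variables. We merge their $v$-th factors by
multiplication, together with the $q$ signs given by the values
$s_{v}(x_{v}^{i})$. We list the whole $v$-th block of $w$ among the variables of
this factor. Only $s$ remains free. The new networks are explicit, and their
arity is at most
\[
qT/K+\lceil f/K\rceil+2q\lceil n/K\rceil=O\bigl((qT+f)/K\bigr)\enskip.
\]

Let $y$ be given by the Search Lemma, and put $G=G_{y}$. Since $q$ is even, each
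summand of $\Psi(y)$ is at most $\Ex_{s}\Psi(s)$. Taking $q$-th roots gives the
stated inequality. Given access to the bits of $y$, Horner's rule computes
$G(x)$ in polynomial time and space $O(n/K)$.
\end{proof}

\subsubsection{Machines with Unrestricted Advice.}

The first part of the Connection Lemma now gives our main result.

\begin{thm}
\label{thm:main}Let $0\leq\gamma<1/4$. There is a language $L$ decidable in time
$2^{o(n)}$ with the following property. For every probabilistic multitape
machine $M$ and every advice with which it runs in time $O(n\log^{\gamma}n)$,
\[
\Pr[M(x)=L(x)]\leq\frac{1}{2}+2^{-n/2+o(n)}
\]
for all large $n$, where the probability is over $x\in\bits^{n}$ and the coins.
If $\gamma<1/8$, then $L$ is decidable in space $o(n)$. In particular,
\begin{align*}
DSPACE(n) & \nsubseteq DTIME(n\log^{\gamma}n)/\infty\qquad(\gamma<1/8),\\
E & \nsubseteq DTIME(n\log^{\gamma}n)/\infty\qquad(\gamma<1/4).
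\end{align*}
\end{thm}

\begin{proof}
By increasing $\gamma$ slightly we may assume it rational. Take
$t=\Theta(\ell n\log^{\gamma}n)$ and $q=2\lceil\ell t/n\rceil$. Apply
Proposition~\ref{prop:hard} to the first family of Lemma~\ref{lem:connection},
and let $L$ agree with $G$ on $\bits^{n}$. We have
\[
\sigma=n(\log n)^{2\gamma-1/2}\,\ell^{O(1)},\qquad
(qn)^{2/3}\sigma^{1/3}=n(\log n)^{4\gamma/3-1/6}\,\ell^{O(1)}\enskip.
\]
The first quantity is $o(n)$ for $\gamma<1/4$, and both are $o(n)$ for
$\gamma<1/8$. This proves the upper bounds.

For large $n$, the machine $M$ is described in $\ell$ bits and halts within $t$
steps. With its advice it therefore corresponds to some $F_{w}$, and it is right
with probability $\frac{1}{2}+\frac{1}{2}\Ex_{x}(-1)^{G(x)}F_{w}(x)$. The bound
follows, since $f/q=O(n/\ell)$ and $K\log q=o(n)$.
\end{proof}

\begin{rem}
The exponent $n/2$ cannot be improved. By Parseval's identity, every boolean
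function has correlation at least $2^{-n/2}$ with a parity or its negation, and
these are computable in linear time with $n+1$ bits of advice.
\end{rem}

\subsubsection{Boolean Circuits.}

A circuit of size $S$ needs about $S\log n$ bits of description. This forces a
larger $q$, and the Search Lemma recovers only part of the loss.

\begin{thm}
\label{thm:circuits}Let $\gamma\geq0$ be rational. There is a language decidable
in time $2^{n(\log n)^{1/2+2\gamma+o(1)}}$ such that, for all large $n$,
circuits of size $O(n\log^{\gamma}n)$ agree with it on at most a fraction
$1/2+2^{-n/2+o(n)}$ of the inputs of length $n$.
\end{thm}

\begin{proof}
Take the second family of Lemma~\ref{lem:connection} with
$S=\Theta(\ell n\log^{\gamma}n)$, and let $q=2\lceil\ell f/n\rceil$. Then
$f/q=o(n)$ and
\[
\sigma=O(\kappa\ell S^{2}\log n/n)\leq n(\log n)^{1/2+2\gamma}\,\ell^{O(1)}
\enskip.
\]
Proposition~\ref{prop:hard} gives the language.
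\end{proof}

\subsection{Immunity and Natural Proofs}

\subsubsection{Simple Words in Dense Sets.}

The immunity argument of \citet{Hugel2010} describes the first word that a
machine accepts. The description contains the advice, and the decoder stores a
candidate word. For dense sets accepted in nearly linear time, both costs can be
avoided.

\begin{prop}
\label{prop:immunity}Let $0\leq\gamma<1/8$ and $\varepsilon>0$. There are
$\eta>0$ and a space bound $s_{0}(n)=o(n)$ such that the following holds for
every $A\in DTIME(n\log^{\gamma}n)/\infty$ and every large enough power of two
$n$. If $A$ contains at least $2^{(1-\eta)n}$ words of length $n$, then one of
them is in $KD[\varepsilon n,s_{0}(n)\,|\,n]$.
\end{prop}

\begin{proof}
We first build a distribution with low entropy and exponentially small bias. Let
$\delta=2^{-j}\leq1/4$ be a small constant, and choose a rational
$0<\theta<1/2$ of binary entropy less than $\delta$. View words of length $n$ as
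$a\times b$ matrices over $\F_{2}$, where $a$ and $b$ are powers of two with
$a\leq b\leq2a$.

Let $c\in\{a,b\}$. A random Toeplitz matrix with $\delta c$ rows and $c$ columns
sends each non-zero vector to a uniform one. By a union bound, some such matrix
has no non-zero vector of weight at most $\theta c$ in its kernel. The first
one, $H_{c}$, can be found in space $O(\sqrt{n})$.

Let $e=R+R'+Z$, where the three matrices are independent. The rows of $R$ are
independent random combinations of the rows of $H_{b}$. The columns of $R'$ are
independent random combinations of the rows of $H_{a}$. Each entry of $Z$ is the
conjunction of $j$ fresh coins.

Consider the parity given by a non-zero matrix. It is unbiased on $e$ unless all
rows of the matrix are in $\ker H_{b}$ and all columns are in $\ker H_{a}$. In
that case the matrix has weight at least $\theta^{2}n$, and $Z$ makes the bias
at most $(1-2\delta)^{\theta^{2}n}=2^{-\zeta n}$, where $\zeta>0$ is a constant.

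Take $t$, $q$ and the family $(F_{w})$ from the proof of Theorem~\ref{thm:main}.
For $s\in\bits^{n}$, put $\Delta_{w}(s)=\Ex_{e}F_{w}(s+e)-\Ex_{x}F_{w}(x)$.
Parseval's identity gives $\Ex_{s}\Delta_{w}(s)^{2}\leq2^{-2\zeta n}$. So the
function
\[
\Psi(s^{1},\dots,s^{q})=\sum_{w}\prod_{i=1}^{q}\Delta_{w}(s^{i})^{2}
\]
has average at most $2^{f-2\zeta qn}$.

Expand the product into $4^{q}$ signed terms, each a product of $2q$
expectations. An expectation over $e$ is, up to an explicit power of two, a sum
over its coins and over the entries of $R$, $R'$ and $x$, subject to their
defining equations. Let factor $v$ check a fraction $1/K$ of the rows of $R$, of
the columns of $R'$, and of the equations $x=s^{i}+R+R'+Z$. This involves
$O(n/K)$ variables. Merging the factors as in Proposition~\ref{prop:hard} puts
$\Psi$ in the form required by the Search Lemma, with arity $O(qT/K)$ and
$m=qn$.

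By the estimates in Theorem~\ref{thm:main}, we get words $y^{1},\dots,y^{q}$
whose bits are computable in space $o(n)$, and at which
$\Psi\leq2^{f-2\zeta qn}$. These words do not depend on $A$. Since $f/q=o(n)$,
for every $w$ there is an $i$ with $|\Delta_{w}(y^{i})|\leq2^{-\zeta n+o(n)}$.

For large $n$, some $F_{w}$ equals $-1$ on $A$ and $1$ elsewhere. Let
$\eta=\min(\zeta/2,\delta/4)$. For the corresponding $i$,
\[
\Pr_{e}[y^{i}+e\in A]\geq2^{-\eta n}-2^{-\zeta n+o(n)}>\exp(-\delta n/3)\enskip.
\]
By the Chernoff bound, $Z$ has weight more than $2\delta n$ with probability at
most $\exp(-\delta n/3)$. So $A$ contains a word $y^{i}+R+R'+Z$ in which $Z$ has
weight at most $2\delta n$.

Describe this word by $i$, by the $2\delta n$ coefficients of $R$ and $R'$, and
by the gaps between the ones of $Z$. This takes $O(\delta\log(1/\delta)\,n)$
bits, which is less than $\varepsilon n$ for small $\delta$. Each bit of the
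word can be recovered from the description in work space $o(n)$.
\end{proof}

\subsubsection{Natural Proofs with Unrestricted Advice.}

We use the notions of \citet{Razborov1997}, with the partial density of
\citet{Hugel2010}. A \emph{property} $\Gamma$ is a set of truth tables, that is,
of words of lengths $N=2^{n}$. It is \emph{$\mathcal{C}$-natural for partial
density $\rho(N)$} if it has a subset in $\mathcal{C}$ containing at least a
fraction $\rho(N)$ of the words of length $N$, for infinitely many $N$. It is
\emph{useful against} $\mathcal{D}$ if no language $L\in\mathcal{D}$ has
$L_{n}\in\Gamma$ for infinitely many $n$.

\begin{thm}
\label{thm:natural}Let $0\leq\gamma<1/8$ and $\varepsilon>0$. There is $\eta>0$
such that no property that is $DTIME(N\log^{\gamma}N)/\infty$-natural for
partial density $2^{-\eta N}$ is useful against
$DSPACE(o(2^{n}))/\varepsilon2^{n}$.
\end{thm}

\begin{proof}
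Take $\eta$ from Proposition~\ref{prop:immunity}, and apply that proposition to
the dense subset of the property $\Gamma$. For infinitely many $N=2^{n}$ it
gives a word of $\Gamma$ in $KD[\varepsilon N,s_{0}(N)\,|\,N]$. Let $L_{n}$ be
this word, and use its program as advice. At the other lengths let $L$ be empty,
and signal this by the empty advice. Then $L$ is decidable in space $o(2^{n})$
with $\varepsilon2^{n}$ bits of advice, and $L_{n}\in\Gamma$ infinitely often.
\end{proof}

\section{Conclusion}

For multitape machines running in nearly linear time, one can diagonalize
against all advice words in less space than it takes to write one of them down.
This improves on exhaustive search because the Connection Lemma uses the
locality of the computation. An oracle query of linear length does not fit in
one factor, so the oracle barriers do not apply.

Two questions remain. The first is whether $E$ has circuits of linear size. The
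exponent in Theorem~\ref{thm:circuits} is too large by a factor
$(\log n)^{1/2+o(1)}$, and a Contraction Lemma with
$\kappa=(\log n)^{-1-\varepsilon}$ would remove it. The second is whether linear
space can be replaced by nondeterministic linear time in Theorem~\ref{thm:main},
at least for the worst-case bound with $\gamma=0$. That would be a non-uniform
version of the theorem of \citet{Paul1983}. Our search compares exact sums with
cancellations, and we do not know how to carry it out with nondeterminism alone.

\end{document}
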